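# Device Filtering in Federated Learning: One Bias Budget for All Conformity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Δ-FL method trains one model per conformity level by sampling $m$ devices in each round and updating only on those with the largest losses. This filter is biased, and the known bound on the resulting error, of order $m^{-1/2}$, is tight. We ask at how many levels it can be tight for the same problem. For arbitrary nonnegative losses, we prove that the excess risks of the filter's minimizers at the $m$ levels $1/m,\dots,1$ *sum* to at most seven times the gap between the minimax loss and the best average loss. The typical error is therefore $O(1/m)$, with no convexity or density assumption. More precisely, the worst possible error profiles are, up to a factor of seven, the estimation biases of a single random variable. For convex losses, we obtain an error floor of $O(1/m)$ at almost every level for the practical algorithm, with unequal device weights and local updates.

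## 1 Introduction

A federated model fitted to the average device can serve unusual devices poorly. The Δ-FL framework of Laguel, Pillutla, Malick and Harchaoui [1] responds with a family of models. The model at conformity level $\theta$ minimizes the mean loss over the worst $\theta$-fraction of devices, and each user chooses a level.

Training relies on *device filtering*: the server samples $m$ devices and keeps the worst $\theta$-fraction of the sample. The analysis of this step is left open in [1] because the sample quantile is biased. Levy, Carmon, Duchi and Sidford [3] later bounded the bias by $O(B/\sqrt{\theta m})$ for losses in $[0,B]$ and showed that this is tight. Their bound is also the one used in the journal version [2] of Δ-FL.

That bound treats one level at a time, whereas Δ-FL trains many levels on the same population. This suggests a different question: *can filtering be this inaccurate at many levels at once?* Each level has its own model, and filtering favors models whose tail loss it underestimates. One might thus expect every level to find its own worst case. We show that this cannot happen.

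**Contributions.**

(a) *The Bias Budget.* The excess risks at all $m$ levels sum to at most $7H$, where $H\le B$ is the minimax loss minus the best average loss. Summing the earlier bound gives order $B\sqrt m$. The relative errors sum to at most $7(1+\log m)$, a bound with no problem parameter at all.

(b) *A Matching Converse.* The error at every level is at most seven times the bias of estimating the superquantile of one fixed random variable. Conversely, the biases of any nonnegative integrable random variable arise as errors in a problem with linear losses. Both bounds in (a) are tight up to constants.

(c) *Convergence of the Practical Algorithm.* For convex losses, we analyze filtering with uniform sampling, weighted quantiles and local stochastic updates. Outside one small set of levels, which does not depend on $m$, its error floor is $O(1/m)$. Adding a few models trained with frozen thresholds covers the remaining levels.

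**Outline.** Section 2 fixes the setting. Section 3 states the budget and its converse, and Section 4 treats the practical algorithm. Section 5 works out examples, and Section 6 discusses related work. All proofs are in the appendices.

## 2 Problem Setting

There are $N$ devices with weights $\alpha_k>0$ summing to one. Device $k$ has a loss $f_k:W\to[0,\infty)$. Until Section 4, the model set $W\neq\emptyset$ and the losses are arbitrary.

**Tail Curves.** For an integrable random variable $X\ge0$ and $u\in[0,1]$, define

$$
L_X(u):=\int_0^\infty \min\{u,\mathbb P(X>x)\}\,dx=\min_{\eta\ge 0}\big\{u\eta+\mathbb E(X-\eta)_+\big\},\tag{1}
$$

with an infimum in place of the minimum when $u=0$. This is the integral over $[0,u]$ of the decreasing quantile function of $X$ [6, 7]. It is concave and nondecreasing. The superquantile at level $\theta$ is $S_\theta(X):=L_X(\theta)/\theta$.

Write $L_w$ for the tail curve of $f_K(w)$, where $K\sim\alpha$. The Δ-FL objective, its optimal value and the excess risk are

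$$
F_\theta(w):=L_w(\theta)/\theta,\qquad F^\star_\theta:=\inf_{w\in W}F_\theta(w),\qquad \mathcal E_\theta(w):=F_\theta(w)-F^\star_\theta .
$$

We measure the heterogeneity of the population by

$$
H:=\inf_w\max_k f_k(w)-\inf_w\sum_k\alpha_kf_k(w).
$$

**The Filter.** Fix $m$ and let $\theta_j:=j/m$ for $j\in[m]$. Let $A_j(X)$ be the expected average of the $j$ largest of $m$ independent copies of $X$. Its *estimation bias* is

$$
b_j(X):=S_{\theta_j}(X)-A_j(X)\ge0 .
$$

Write $A_j(w)$ for $A_j(f_K(w))$. A server that samples $m$ devices from $\alpha$ and averages the gradients of the worst $j$ performs stochastic subgradient descent on $A_j$ [3, 4]. We want to know how well a minimizer of $A_j$ does on $F_{\theta_j}$.

**The Envelope.** The optimal values at different levels are generally attained by different models. They nevertheless come from a single distribution.

**Property 1.** *There is a bounded random variable $X^\star\ge0$ whose tail curve is $V:=\inf_wL_w$. It satisfies $S_\theta(X^\star)=F^\star_\theta$ for all $\theta\in(0,1]$, and $\operatorname{ess\,sup}X^\star-\mathbb EX^\star=H$.*

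We call $X^\star$ the *envelope* of the problem. It need not be the loss distribution of any model.

## 3 The Bias Budget

Our main result bounds the error of filtering by the estimation bias of the envelope.

**Theorem 2.** *For every $j\in[m]$ and $w\in W$,*

$$
\mathcal E_{\theta_j}(w)\le 6\big(A_j(w)-F^\star_{\theta_j}\big)+7\,b_j(X^\star).\tag{2}
$$

*In particular, if $A_j(w_j)\le\inf A_j+\delta$, then $\mathcal E_{\theta_j}(w_j)\le7\,b_j(X^\star)+6\delta$.*

A fixed distribution cannot have a large bias at many levels, which gives the following.

**Corollary 3.** *Suppose that $A_j(w_j)\le\inf A_j+\delta$ for each $j\in[m]$. Then*

$$
\sum_{j=1}^m\mathcal E_{\theta_j}(w_j)\le7H+6m\delta .\tag{3}
$$

*If the optimal average loss $F_1^\star$ is positive, then also*

$$
\sum_{j=1}^m\frac{\mathcal E_{\theta_j}(w_j)}{F^\star_{\theta_j}}\le7(1+\log m)+\frac{6m\delta}{F^\star_1}.\tag{4}
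$$

For equal weights and $m\le N$, both results also hold when $A_j(w)$ is defined by sampling without replacement, as in [2, 4].

**Interpretation.** Take $\delta=0$. All but a fraction $\rho$ of the levels have excess risk at most $7H/(\rho m)$, and at most $7\sqrt m$ levels have excess risk above $H/\sqrt m$. With the $m=100$ devices per round used in most experiments of [1], the average excess risk is at most $0.07H$.

The result does not come from a better uniform bound on $F_{\theta_j}-A_j$. If $W$ contains a model with Bernoulli$(\theta_j)$ losses for each $j$, the uniform gap is of order $m^{-1/2}$ at all intermediate levels simultaneously. Instead, (2) can be rearranged as

$$
F_{\theta_j}(w)-A_j(w)\le\tfrac56\,\mathcal E_{\theta_j}(w)+\tfrac76\,b_j(X^\star).
$$

Beyond the bias of the envelope, the filter can therefore hide only a fixed fraction of a model's excess risk. A large bias requires $L_w$ to bend sharply near $\theta_j$. Since $L_w$ must stay above $V$ on both sides of $\theta_j$, it can do so only if $V$ bends there too, or if $L_w$ is well above $V$ at $\theta_j$.

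**A Converse.** Every profile of estimation biases is realized by some learning problem.

**Theorem 4.** *Let $X\ge0$ be integrable, $m\ge1$ and $\varepsilon>0$. There is a problem with equally weighted devices and nonnegative linear losses on a simplex, with $H\le\operatorname{ess\,sup}X-\mathbb EX$, in which one model $w^\circ$ is the unique minimizer of each of $A_1,\dots,A_m$, and*

$$
F_{\theta_j}(w^\circ)=S_{\theta_j}(X),\qquad F^\star_{\theta_j}\le A_j(X)+\varepsilon\qquad\text{for all }j\in[m].
$$

*In particular, $\mathcal E_{\theta_j}(w^\circ)\ge b_j(X)-\varepsilon$ for all $j$.*

Together, Theorems 2 and 4 determine the worst case of any norm of the vector of excess risks that is monotone in its coordinates. Among problems with $H\le1$, it lies within a factor of seven of the largest norm of $(b_j(X))_j$ over $X\geq 0$ with $\operatorname{ess\,sup}X-\mathbb EX\le1$. Since $w^\circ$ minimizes every $A_j$, neither retuning $j$ nor mixing several filters avoids the lower bound.

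## 4 Algorithms and Convergence

The practical algorithm of [1] samples devices uniformly and uses the weights only afterwards. The number of retained devices is then random, and the update is no longer a stochastic subgradient of $A_j$. We analyze it directly.

**Assumptions.** The set $W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Each $f_k$ is convex with values in $[0,B]$. At every point of $W$, it has unbiased stochastic subgradients with second moment at most $G^2$. We set $\kappa:=N\max_k\alpha_k$, assume $m\ge\kappa$, and write $s:=\sqrt{\kappa/m}$.

**Algorithm 1** (device filtering at level $\theta\in(0,1)$). Start from $w_1\in W$. For $t=1,\dots,T$:

1. Draw $k_1,\dots,k_m$ independently and uniformly from $[N]$, and set $\hat\alpha_i:=\alpha_{k_i}/\sum_l\alpha_{k_l}$.
2. Sort the draws by decreasing $f_{k_i}(w_t)$, breaking ties by order of drawing. Keep the shortest initial segment whose $\hat\alpha$-weight exceeds $\theta$.
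3. On each retained device, run $n$ steps of projected SGD from $w_t$ with step size $\gamma=D/(nG\sqrt T)$.
4. Let $w_{t+1}$ be the average of the local results, with weights proportional to $\hat\alpha_i$.

Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

This is Algorithm 2 of [1], with tie-breaking, projection and iterate averaging added.

Let $\mu$ be the image of Lebesgue measure on $[0,B]$ under $x\mapsto\mathbb P(X^\star>x)$. It has total mass $B$ and equals $-V''$ on $(0,1)$. Define

$$
J(\theta):=8s\int e^{-|\theta-u|/(16s)}\,\mu(du).
$$

**Theorem 5.** *For every $\theta\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal E_\theta(\bar w)\le\frac1\theta\Big(J(\theta)+\frac{28\kappa B}{m}\Big)+\frac{2GD}{\sqrt T}.
$$

The trivial bound $J\le8sB$ recovers the rate $m^{-1/2}$. At most levels, $J$ is much smaller. We have not optimized the constants in this section.

**Corollary 6.** *For each $\rho\in(0,1)$, there is a set of levels of Lebesgue measure at most $\rho$, depending only on $\rho$ and $\mu$, outside which*

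$$
\mathbb E\,\mathcal E_\theta(\bar w)\le\frac{540\,\kappa B}{\rho\,\theta\, m}+\frac{2GD}{\sqrt T}\qquad\text{for all }m\ge\kappa,\ n\ge1,\ T\ge1 .
$$

*In particular, the error floor is $O(1/m)$ at almost every level.*

**Serving Every Level.** A server stores only finitely many models. Let $\bar w_i$ be the output of Algorithm 1 at level $\vartheta_i:=(i-\frac12)/r$, for $i\in[r]$. We may also train *threshold models* $v_0,\dots,v_r$ satisfying

$$
\mathbb E\,\Phi_l(v_l)\le\min_W\Phi_l+\delta,\qquad \Phi_l(w):=\sum_k\alpha_k\big(f_k(w)-lB/r\big)_+ .
$$

This is the $w$-step of the alternating scheme in [1] with the threshold frozen. It has unbiased stochastic subgradients, so $T$ steps of SGD with one device per step give $\delta=GD\sqrt{\kappa/T}$.

**Proposition 7.**

*(a) If each level $\theta$ is served by $\bar w_{\lceil r\theta\rceil}$, then*

$$
\int_0^1\theta\,\mathbb E\,\mathcal E_\theta(\bar w_{\lceil r\theta\rceil})\,d\theta\le\frac{576\,\kappa B}{m}+\frac{9B}{r^2}+\frac{2GD}{\sqrt T}.
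$$

*(b) Suppose that $r\ge3$ and $m\ge256\,\kappa r^2\log^2r$. For every $\theta\in(0,1]$, one of the $2r+1$ models $\bar w_i,v_l$, whose index depends only on $\theta$ and $\mu$, satisfies*

$$
\theta\,\mathbb E\,\mathcal E_\theta\le\frac{3B}{r^2}+\frac{4GD}{\sqrt T}+\delta .
$$

Thus $O(\varepsilon^{-1/2})$ models on grids fixed in advance, trained with $\tilde O(1/\varepsilon)$ devices per round, give accuracy $\varepsilon$ at every level bounded away from zero. The two kinds of models are complementary. Filtering is accurate where $V'$ changes slowly, and where $V'$ changes quickly it must pass through one of the frozen thresholds.

## 5 Examples

The following examples show that the rates in Section 3 cannot be improved. The calculations are in Appendix C.

**The Budget Spread over All Levels.** If $X$ is uniform on $[0,1]$, then $b_j(X)=(1-\theta_j)/(2(m+1))$. Theorem 4 gives a problem with $H\le1/2$ whose excess risk is at least of order $1/m$ at every level $\theta_j\le1/2$. The constant $7$ in (3) cannot be replaced by any number below $1/2$.

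**The Budget Spent on a Few Levels.** Take two equally weighted devices on $W=[0,1]$, with $f_1(w)=1-cw$, $f_2(w)=(1-c)w$ and $c=1/(20\sqrt m)$. For large $m$, the minimizer of $A_j$ has excess risk at least $c$ whenever $m/2-\sqrt m/4\le j\le m/2$. So order $\sqrt m$ levels can have error of order $m^{-1/2}$, even with losses in $[0,1]$.

**Heavy Tails.** If $L_X(u)=\sqrt u$, then

$$
\frac{S_{\theta_j}(X)}{A_j(X)}\ge1+\frac19\Big(\frac1j-\frac1m\Big).
$$

By Theorem 4, the logarithm in (4) is necessary.

## 6 Related Work

The closest result is Proposition 1 of Levy et al. [3]. Besides the uniform bound $O(B/\sqrt{\theta m})$, it gives $O(1/m)$ when the quantile function of the loss is Lipschitz for every model. They also discuss local and finite-support relaxations of that condition. We make no assumption on the loss distributions and obtain $O(1/m)$ for the excess risk at most levels.

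Kawaguchi and Lu [4] identified the objective minimized by keeping the top $j$ of $m$ losses. The Beta representation in Lemma 8 is a form of calculations in [3, 4]. The journal version [2] of Δ-FL proves convergence rates for equal weights and relates its surrogate to $F_\theta$ through the uniform bound of [3].

Other methods avoid the error floor by changing the algorithm. These include stochastic descent on the threshold and multilevel estimators [3], and variance reduction on a smoothed objective [5]. Our results concern the filter itself and do not improve the oracle complexity of those methods.

The concavity of tail curves is classical [7], and Property 1 is an instance of the lattice structure of the increasing convex order [8]. That $O(\varepsilon^{-1/2})$ solutions can approximate a concavely parameterized family is also known [11]; see [12] for small portfolios of solutions for top-$k$ objectives. The contribution of Proposition 7 is that fixed grids and biased filtering attain this count.

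## 7 Conclusions

The bias of device filtering is a bounded total shared among all conformity levels, and its worst-case distribution over the levels is that of a single random variable. A typical level therefore needs order $1/\varepsilon$ devices per round, where the uniform bound asks for $1/\varepsilon^2$. For nonconvex losses, our guarantees apply to approximate minimizers over $W$. We make no claim about arbitrary stationary points.

## Appendix A. The Bias Budget: Proofs

**Proof of Property 1.** As an infimum of tail curves, $V$ is concave and nondecreasing, with $0\le V(u)\le u\max_kf_k(w)$ for any fixed $w$. Hence $V$ is continuous on $[0,1]$ and is the integral of a bounded, nonnegative, nonincreasing function $V'$. Take $X^\star=V'(U)$ with $U$ uniform on $[0,1]$. Then $L_{X^\star}=V$ and $\mathbb EX^\star=F^\star_1$. Finally, $F_\theta(w)=\max_kf_k(w)$ for $\theta\le\min_k\alpha_k$, so $\operatorname{ess\,sup}X^\star=\lim_{\theta\downarrow0}F^\star_\theta=\inf_w\max_kf_k(w)$. ∎

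Let $U_j\sim\mathrm{Beta}(j,m-j)$ for $j<m$, and let $U_m=1$. Then $\mathbb EU_j=\theta_j$.

**Lemma 8.** *We have $\theta_jA_j(X)=\mathbb EL_X(U_j)$. In particular, $b_j(X)\ge0$ and $b_m(X)=0$.*

*Proof.* The sum of the $j$ largest of $X_1,\dots,X_m$ equals $\int_0^\infty\min\{j,\#\{i:X_i>x\}\}\,dx$. Moreover,

$$
\tfrac1m\,\mathbb E\min\{j,\mathrm{Bin}(m,u)\}=\mathbb E\min\{U_j,u\}.
$$

Indeed, both sides vanish at $u=0$ and have derivative $\mathbb P(\mathrm{Bin}(m-1,u)\le j-1)=\mathbb P(U_j>u)$ on $(0,1)$. Substitute $u=\mathbb P(X>x)$ and integrate over $x$. Jensen's inequality gives $b_j\ge0$. ∎

**Proof of Theorem 2.** For $j=m$, inequality (2) reads $\mathcal E_1\le6\mathcal E_1$. Let $j<m$, and write $\theta=\theta_j$, $U=U_j$, $b=b_j(X^\star)$ and $U'=(\theta+U)/2$.

The density $p$ of $U$ is log-concave with mean $\theta$. Fradelizi's inequality [9] states that any such density on the line satisfies $\sup p\le e\,p(\theta)$. For $y\in(0,1)$ and $x=(\theta+y)/2$, it follows that

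$$
p(x)^2\ge p(\theta)p(y)\ge p(y)^2/e .
$$

The density of $U'$ at $x$ is $2p(y)$, and is therefore at most $2\sqrt e\,p(x)$.

Let $\Delta:=L_w-V\ge0$. Concavity gives $L_w(\theta)\le2L_w(U')-L_w(U)$ and $\mathbb EV(U')\le V(\theta)$. By Lemma 8, $\mathbb EV(U)=V(\theta)-\theta b$. Taking expectations,

$$
\Delta(\theta)\le2\,\mathbb E\Delta(U')-\mathbb E\Delta(U)+\theta b\le(4\sqrt e-1)\,\mathbb E\Delta(U)+\theta b\le6\,\mathbb E\Delta(U)+\theta b .
$$

Lemma 8 also gives $\mathbb E\Delta(U)=\theta\,(A_j(w)-F^\star_\theta+b)$. Dividing by $\theta$ proves (2). The last claim follows because $A_j\le F_\theta$ implies $\inf A_j\le F^\star_\theta$. ∎

**Proof of Corollary 3.** Write $\sigma(u):=V(u)/u=F^\star_u$, which is nonincreasing. For $0\le j\le m-1$, let $\tilde U_j\sim\mathrm{Beta}(j+1,m-j)$. For $j\ge1$, its density is $u/\theta_j$ times that of $U_j$. Lemma 8 thus gives

$$
A_j(X^\star)=\mathbb E\,\sigma(\tilde U_j),\qquad 1\le j\le m-1 .
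$$

The $\tilde U_j$ are distributed as the order statistics of $m$ uniform variables. Hence, for any nonincreasing integrable $\varphi$ on $(0,1]$,

$$
\sum_{j=0}^{m-1}\mathbb E\varphi(\tilde U_j)=m\int_0^1\varphi\ge\sum_{j=1}^m\varphi(\theta_j).
$$

Rearranging,

$$
\sum_{j=1}^{m-1}\big(\varphi(\theta_j)-\mathbb E\varphi(\tilde U_j)\big)\le\mathbb E\varphi(\tilde U_0)-\varphi(1).\tag{5}
$$

With $\varphi=\sigma$, this gives $\sum_jb_j(X^\star)\le\sigma(0+)-\sigma(1)=H$. Theorem 2 yields (3).

For (4), the inequality $1-x\le-\log x$ and Jensen's inequality give

$$
\frac{b_j(X^\star)}{\sigma(\theta_j)}\le\log\sigma(\theta_j)-\mathbb E\log\sigma(\tilde U_j),\qquad j<m .
$$

Apply (5) with $\varphi=\log\sigma$. Since $V$ is nondecreasing, $\sigma(u)\le\sigma(1)/u$. The right side of (5) is then at most $\mathbb E\log(1/\tilde U_0)=\sum_{i=1}^m1/i\le1+\log m$. Conclude by Theorem 2 and $F^\star_{\theta_j}\ge F^\star_1$. ∎

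**Sampling without Replacement.** Let $A_j'$ be the corresponding surrogate for equal weights. It suffices to show that $A_j\le A_j'\le F_{\theta_j}$. The first inequality lets us replace $A_j$ by $A_j'$ in (2), and the second gives $\inf A_j'\le F^\star_{\theta_j}$.

We use a coupling in the manner of Hoeffding [10]. Draw $m$ devices with replacement, and complete the distinct ones uniformly at random to a set $\mathcal S$ of size $m$. By symmetry, $\mathcal S$ is uniform, and given $\mathcal S$ the expected empirical distribution of the draws is uniform on $\mathcal S$. The top-$j$ average is the level-$\theta_j$ superquantile of the empirical distribution, and by (1) the superquantile is concave in the distribution. Two applications of Jensen's inequality give the claim. ∎

**Proof of Theorem 4.** Let $\eta_1\ge\dots\ge\eta_m$ be the expected order statistics of $m$ copies of $X$, and set $h_i:=\frac1m\sum_l(\eta_l-\eta_i)_+$. Then

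$$
A_j(X)=\frac1j\sum_{l\le j}\eta_l\le\eta_i+\frac{h_i}{\theta_j}\quad\text{for all }i,j,\quad\text{with equality when }i=j.\tag{6}
$$

Let $N$ be a multiple of $m$, and let $W$ be a simplex with vertices $w^\circ,w^1,\dots,w^m$. Define

$$
f_k(w^\circ):=N\Big(L_X\big(\tfrac kN\big)-L_X\big(\tfrac{k-1}N\big)\Big),\qquad f_k(w^i):=\eta_i+\varepsilon+Nh_i\mathbf 1\{k=1\},
$$

and extend linearly. At every vertex, and hence at every $w$, the losses are nonincreasing in $k$. Therefore $L_w$, $F_\theta(w)$ and $A_j(w)$ are all linear in $w$.

The curve $L_{w^\circ}$ is the piecewise linear interpolant of $L_X$ at the multiples of $1/N$. It lies below $L_X$ and agrees with it at each $\theta_j$. Thus $F_{\theta_j}(w^\circ)=S_{\theta_j}(X)$, and $A_j(w^\circ)\le A_j(X)$ by Lemma 8.

Next, $L_{w^i}(u)=(\eta_i+\varepsilon)u+h_i\min\{Nu,1\}$. The equality case of (6) gives $F_{\theta_j}(w^j)=A_j(X)+\varepsilon$. By Lemma 8 and (6), as $N\to\infty$,

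$$
A_j(w^i)\to\eta_i+\varepsilon+h_i/\theta_j\ge A_j(X)+\varepsilon .
$$

For large $N$, the vertex $w^\circ$ is therefore the unique minimizer of every $A_j$. Taking $j=m$ shows that $F^\star_1=\mathbb EX$. Since $\max_kf_k(w^\circ)\le\operatorname{ess\,sup}X$, the bound on $H$ follows. ∎

## Appendix B. Algorithm: Convergence Proofs

For $X$ with values in $[0,B]$, extend its tail curve to all real $t$ by $L_X(t):=\int_0^B\min\{t,\mathbb P(X>x)\}\,dx$. The extension is concave. It equals $Bt$ for $t<0$ and $\mathbb EX$ for $t>1$. Consequently, on all of $\mathbb R$,

$$
L_w\ge V\qquad\text{and}\qquad V(t)=\int\min\{t,u\}\,\mu(du).
$$

Let $\xi$ be a centered Laplace variable with scale $8s$, so that $\mathbb E(\xi-z)_+=4s\,e^{-z/(8s)}$ for $z\ge0$. By symmetry,

$$
\mathbb E\min\{\theta+\xi,u\}=\min\{\theta,u\}-\mathbb E(\xi-|\theta-u|)_+ .\tag{7}
$$

The same identity for $2\xi$ shows that $J(\theta)=V(\theta)-\mathbb EV(\theta+2\xi)$.

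**Lemma 9.** *For a set $C\subset[N]$, let $u=\sum_{k\in C}\alpha_k$ and $\hat u=\sum_{i:k_i\in C}\hat\alpha_i$. Then, for all $z\ge0$,*

$$
|\mathbb E\hat u-u|\le2s^2,\qquad\mathbb E(|\hat u-u|-z)_+\le4s^2+\mathbb E(\xi-z)_+,\qquad\mathbb E\max_i\hat\alpha_i\le6s^2 .
$$

*Proof.* Put $a_i=N\alpha_{k_i}\in(0,\kappa]$, so that $\mathbb Ea_i=1$ and $\mathbb Ea_i^2\le\kappa$. Let

$$
Z=\frac1m\sum_ia_i,\qquad Y=\frac1m\sum_ia_i\big(\mathbf 1\{k_i\in C\}-u\big).
$$

Then $\hat u-u=Y/Z\in[-1,1]$ and $\mathbb EY=0$. Both $\mathbb EY^2$ and $\mathbb E(1-Z)^2$ are at most $s^2$. The first claim follows from Cauchy–Schwarz and the identity

$$
Y/Z=Y+Y(1-Z)+(Y/Z)(1-Z)^2 .
$$

Chebyshev's inequality gives $\mathbb P(Z<\frac12)\le4s^2$. When $Z\ge\frac12$, we have $\hat\alpha_i\le2s^2$, which proves the third claim. On this event we also have $|\hat u-u|\le2|Y|$.

Each of the $m$ independent summands of $Y/s$ is centered, bounded in absolute value by $s\le1$, and has variance at most $1/m$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm Y/s}\le e$. Using $x_+\le2s\,e^{x/(2s)-1}$,

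$$
\mathbb E(2|Y|-z)_+\le4s\,e^{-z/(2s)}\le\mathbb E(\xi-z)_+ .
$$

The event $Z<\frac12$ contributes at most $4s^2$ more. ∎

**Proof of Theorem 5.** The subgradient assumption makes each $f_k$ $G$-Lipschitz, so $F_\theta$ has a minimizer $w^\star$. Let $\pi_i$ be the aggregation weights in round $t$, with $\pi_i=0$ for discarded draws, and put

$$
\Gamma_t:=\sum_i\pi_i\big(f_{k_i}(w_t)-f_{k_i}(w^\star)\big).
$$

*Step 1: local updates.* Condition on $w_t$ and on the draws. The local iterates $z_0=w_t,z_1,\dots,z_n$ on device $k$ satisfy

$$
\mathbb E\|z_{l+1}-w^\star\|^2\le\mathbb E\|z_l-w^\star\|^2-2\gamma\,\mathbb E\big(f_k(z_l)-f_k(w^\star)\big)+\gamma^2G^2 .
$$

Also $\mathbb E\|z_l-w_t\|\le l\gamma G$, so $\mathbb Ef_k(z_l)\ge f_k(w_t)-l\gamma G^2$. Sum over $l$, average with the weights $\pi_i$, and use convexity of the squared norm to get

$$
\mathbb E\|w_{t+1}-w^\star\|^2\le\mathbb E\|w_t-w^\star\|^2-2\gamma n\,\mathbb E\Gamma_t+(\gamma nG)^2 .
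$$

Telescoping gives

$$
\frac1T\sum_{t=1}^T\mathbb E\Gamma_t\le\frac{GD}{\sqrt T}.\tag{8}
$$

*Step 2: the sampled tail curve.* Condition on $w_t=w$. For a model $v$, let $\hat L_v$ be the tail curve of the losses $f_{k_i}(v)$ under the weights $\hat\alpha_i$. Apply Lemma 9 to $C=\{k:f_k(w)>x\}$. Separating the cases $u\le\theta$ and $u>\theta$ shows that

$$
\min\{\theta,\hat u\}\ge\min\{\theta,u\}+\mathbf 1\{u\le\theta\}(\hat u-u)-\big(|\hat u-u|-|\theta-u|\big)_+ .
$$

By Lemma 9 and (7), $\mathbb E\min\{\theta,\hat u\}\ge\mathbb E\min\{\theta+\xi,u\}-6s^2$. Integrating over $x\in[0,B]$,

$$
\mathbb E\hat L_w(\theta)\ge\mathbb EL_w(\theta+\xi)-6Bs^2 .\tag{9}
$$

For any set $C$, Jensen's inequality and Lemma 9 give $\mathbb E\min\{\theta,\hat u\}\le\min\{\theta,u\}+2s^2$. Applied to the level sets of the losses of $w^\star$, this yields

$$
\mathbb E\hat L_{w^\star}(\theta)\le V(\theta)+2Bs^2 .\tag{10}
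$$

*Step 3: the retained devices.* Their total weight $\hat\theta$ satisfies $\theta<\hat\theta\le\theta+\max_i\hat\alpha_i$. They have the largest losses at $w$, so

$$
\sum_i\pi_if_{k_i}(w)=\frac{\hat L_w(\hat\theta)}{\hat\theta}\ge\frac{\hat L_w(\theta)}{\hat\theta}\ge\frac{\hat L_w(\theta)-B(\hat\theta-\theta)}{\theta}.
$$

At $w^\star$, we have $\sum_i\pi_if_{k_i}(w^\star)\le\hat L_{w^\star}(\hat\theta)/\hat\theta\le\hat L_{w^\star}(\theta)/\theta$. Combining these with (9), (10) and the last bound of Lemma 9,

$$
\theta\,\mathbb E[\Gamma_t\mid w_t=w]\ge\mathbb EL_w(\theta+\xi)-V(\theta)-14Bs^2 .\tag{11}
$$

*Step 4: comparison with the envelope.* By concavity and $L_w\ge V$,

$$
2L_w(\theta+\xi)\ge L_w(\theta)+V(\theta+2\xi).
$$

Take expectations and use (11) to obtain

$$
\theta\,\mathcal E_\theta(w)=L_w(\theta)-V(\theta)\le2\theta\,\mathbb E[\Gamma_t\mid w_t=w]+J(\theta)+28Bs^2 .
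$$

Average over $t$, apply (8), and use the convexity of $F_\theta$. ∎

**Proof of Corollary 6.** The function $J$ is the convolution of $\mu$ with a symmetric decreasing kernel of integral $256s^2$. Such a kernel is a mixture of indicators of centered intervals. Hence $J(\theta)\le256s^2M(\theta)$, where

$$
M(\theta):=\sup_{h>0}\frac{\mu([\theta-h,\theta+h])}{2h}.
$$

The Hardy–Littlewood inequality on the line states that $\{M>\lambda\}$ has Lebesgue measure at most $2\mu(\mathbb R)/\lambda$. Take $\lambda=2B/\rho$. Outside this set, which does not depend on $m$, we have $J+28Bs^2\le540Bs^2/\rho$. Apply Theorem 5. ∎

**Proof of Proposition 7.** Let $\theta\in I_i:=((i-1)/r,\,i/r]$ and $w=\bar w_i$. Concavity gives $L_w(\theta)\le2L_w(\vartheta_i)-V(2\vartheta_i-\theta)$. Moreover,

$$
2V(\vartheta_i)-V(\theta)-V(2\vartheta_i-\theta)=\int\big(|\theta-\vartheta_i|-|u-\vartheta_i|\big)_+\,\mu(du)\le\frac{\mu(I_i)}{2r}.
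$$

With Theorem 5 at level $\vartheta_i$, we obtain

$$
\theta\,\mathbb E\,\mathcal E_\theta(\bar w_i)\le2J(\vartheta_i)+56Bs^2+\frac{4\vartheta_iGD}{\sqrt T}+\frac{\mu(I_i)}{2r}.\tag{12}
$$

(a) A Riemann sum of a nonnegative unimodal function exceeds its integral by at most the mesh times its maximum. Applying this to the kernel of $J$ gives $\frac1r\sum_iJ(\vartheta_i)\le256Bs^2+8Bs/r$. Now integrate (12) over $\theta$, using $16s/r\le8s^2+8/r^2$, $\sum_i\mu(I_i)\le B$ and $\frac1r\sum_i\vartheta_i=\frac12$.

(b) The assumption on $m$ says that $16s\le1/(r\log r)$. Let $I:=(\vartheta_i-1/r,\ \vartheta_i+1/r)$, which contains $I_i$.

Suppose first that $\mu(I)\le B/r$. Then

$$
J(\vartheta_i)\le8s\big(B/r+Be^{-1/(16sr)}\big)\le16sB/r\le B/r^2 .
$$

Since $56s^2\le1/(4r^2)$, inequality (12) proves the claim for $\bar w_i$.

Suppose instead that $\mu(I)>B/r$. The supergradients of $V$ at points of the closure $\bar I$ fill a subinterval of $[0,B]$ of length greater than $B/r$. Fix a supergradient $\eta$ at $\theta$, which belongs to this subinterval. The subinterval then contains a grid point $\eta_l=lB/r$ with $|\eta_l-\eta|\le B/r$. This $\eta_l$ is a supergradient at some $u\in\bar I$, and $|u-\theta|\le3/(2r)$.

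The dual form of (1) is $\Phi_l(w)=\max_{t\in[0,1]}\{L_w(t)-\eta_lt\}$. The function $L_w(t)$ is continuous, convex in $w$ and concave in $t$, on compact convex sets. The minimax theorem gives

$$
\min_W\Phi_l=\max_{t\in[0,1]}\{V(t)-\eta_lt\}\le V(u)-\eta_lu .
$$

Using (1) and $V(u)\le V(\theta)+\eta(u-\theta)$, we conclude that

$$
\mathbb EL_{v_l}(\theta)\le\theta\eta_l+\mathbb E\Phi_l(v_l)\le V(\theta)+(\eta-\eta_l)(u-\theta)+\delta\le V(\theta)+\frac{3B}{2r^2}+\delta .\qquad∎
$$

## Appendix C. Examples: Complete Details

**Uniform Losses.** Here $L_X(u)=u-u^2/2$. Lemma 8 gives

$$
\theta_jb_j(X)=\tfrac12\operatorname{Var}U_j=\frac{\theta_j(1-\theta_j)}{2(m+1)} .
$$

Thus $\sum_jb_j(X)=(m-1)/(4(m+1))$, which tends to $\frac14$, while $\operatorname{ess\,sup}X-\mathbb EX=\frac12$.

**Two Devices.** Since $f_1\ge f_2$ on $W$, each $A_j$ is affine in $w$, with $A_j(1)=1-c$. Let $Y\sim\mathrm{Bin}(m,\frac12)$. For $m/2-\sqrt m/4\le j\le m/2$,

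$$
1-A_j(0)=\frac{\mathbb E(j-Y)_+}{j}\ge\frac{\mathbb P(Y\le m/2-\sqrt m/2)}{2\sqrt m}.
$$

By the central limit theorem, this probability tends to a limit above $0.15$. The right side therefore exceeds $c$ for large $m$, and $w=0$ is the unique minimizer of $A_j$. However, $F_{\theta_j}(0)=1$ and $F_{\theta_j}(1)=1-c$.

**Heavy Tails.** Let $\psi(j):=\Gamma(j+\frac12)/(\Gamma(j)\sqrt j)$. The Beta moment formula gives $\mathbb E\sqrt{U_j}=\sqrt{\theta_j}\,\psi(j)/\psi(m)$. By Lemma 8,

$$
\Big(\frac{S_{\theta_j}(X)}{A_j(X)}\Big)^2=\frac{\psi(m)^2}{\psi(j)^2}=\prod_{i=j}^{m-1}\Big(1+\frac1{4i(i+1)}\Big)\ge1+\frac14\Big(\frac1j-\frac1m\Big).
$$

The stated bound follows from $\sqrt{1+y/4}\ge1+y/9$ for $y\in[0,1]$. Letting $\varepsilon\to0$ in Theorem 4 gives problems whose relative errors sum to at least $\frac19\big(\sum_{j=1}^m1/j-1\big)$ in the limit.
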